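# A Short Proof of Fast Generalization Bounds for Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract**

A ranking rule can be learned by minimizing a convex loss averaged over all pairs of observations. Rejchel (2012) proved that the excess risk of this estimator is of order $\frac{\ln n}{n}$ or $n^{-2/(2+V_1)}$, depending on the covering numbers of the family of rules. We give a short, self-contained proof of both parts of that theorem under the original assumptions. Convexity supplies a negative quadratic term, which makes localization unnecessary. One symmetrization and one chaining lemma then control the empirical and the degenerate term together. Neither Talagrand's inequality nor decoupling is used.

**Keywords:** chaining, convex risk minimization, excess risk, offset symmetrization, U-process

## 1. Introduction

In ranking one sees the features of two objects and has to decide which object is the better one. An object is modelled by a random vector $Z=(X,Y)$ with distribution $P$, where $X\in\mathcal X\subset\mathbb R^d$ collects the features and $Y\in\mathbb R$ determines the order. A ranking rule is a measurable function $f:\mathcal X\times\mathcal X\to\mathbb R$, and the sign of $f(X_1,X_2)$ is our guess at the sign of $Y_1-Y_2$.

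Let $Z_1,\dots,Z_n$, $n\ge2$, be independent copies of $Z$. For a convex loss $\psi:\mathbb R\to[0,\infty)$ put $\psi_f(z_1,z_2)=\psi[\operatorname{sign}(y_1-y_2)f(x_1,x_2)]$. The convex risk and its empirical version are
$$Q(f)=\mathbb E\,\psi_f(Z_1,Z_2),\qquad Q_n(f)=\frac1{n(n-1)}\sum_{i\ne j}\psi_f(Z_i,Z_j).$$
Let $f^*$ and $f_n$ minimize $Q$ and $Q_n$, respectively, over a family $\mathcal F$. We want a bound on the excess risk $Q(f_n)-Q(f^*)$ that holds with probability at least $1-\alpha$.

Clémençon et al. (2008) obtained rates faster than $1/\sqrt n$ for the $0$–$1$ loss. Rejchel (2012, Theorem 8) obtained them for convex losses, and that is the theorem proved here. The original proof treats the two terms of Hoeffding's decomposition by two different theories.

- The empirical term is bounded by the local Rademacher theorem of Bartlett et al. (2005), which rests on Talagrand's concentration inequality. This requires star-hulls, chaining, a comparison of empirical and true radii, and a fixed point estimate.
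- The degenerate term is bounded by the randomization theorem for U-processes (de la Peña and Giné, 1999), exponential inequalities for suprema of Rademacher chaos (Arcones and Giné, 1994), and a second chaining lemma.

Later work covers other estimators but keeps this division. Lei and Shi (2023) combine local Rademacher averages and peeling with U-process inequalities. Zhou et al. (2023) combine empirical process theory with decoupling.

Our proof takes for granted only the inequalities of Jensen, Hölder, Minkowski and Markov. The idea is to apply Hoeffding's decomposition to $g+g^2$ instead of the (rescaled) excess loss $g$. By convexity, the empirical mean of this larger kernel is still nonpositive at $f_n$. After symmetrization the added square becomes minus the variance of a Rademacher sum, so localization reduces to completing a square.

The ingredients have a history. Replacing localization by a negative quadratic term is the offset method of Liang et al. (2015), developed further for sums of independent losses by Vijaykumar (2021), Kanade et al. (2022) and Puchkin and Zhivotovskiy (2023). The midpoint argument appears in Bartlett et al. (2006) and Rejchel (2012). Averaging over subsamples goes back to Hoeffding (1963), and the four-term symmetrization to Nolan and Pollard (1987); see also Sherman (1994). The moment inequality is due to Bonami (1970). Chaining directly in moments is used by Dirksen (2015) and, for U-processes, by Minsker and Yao (2026). Our contribution is to combine them through the identity (5) below, which we have not seen in the literature on ranking.

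Section 2 contains the whole proof. Convexity is used in Section 2.1, symmetrization in Section 2.2 and chaining in Section 2.3. The main theorem is stated and derived in Section 2.4.

## 2. Generalization Bounds

We work under the conditions of Rejchel (2012). The family $\mathcal F$ is convex, and every $f\in\mathcal F$ satisfies $f(x_1,x_2)=-f(x_2,x_1)$ and $|f|\le A_1$. In particular, $\psi_f$ is symmetric. As in that paper, the minimizers are taken to exist, and they and the suprema below are taken to be measurable.

Let $P^X$ be the distribution of $X$ and $P_n^X$ the empirical distribution of $X_1,\dots,X_n$. Define
$$\mu_1=P^X\otimes P_n^X,\qquad \mu_2=\frac1{n(n-1)}\sum_{i\ne j}\delta_{(X_i,X_j)},\qquad \rho_\ell(f,f')=\frac{\|f-f'\|_{L^2(\mu_\ell)}}{A_1}.$$
We write $N(t,\mathcal F,\rho)$ for the smallest size of a $t$-net of $\mathcal F$ in a pseudometric $\rho$, with centers in $\mathcal F$. One of the following conditions is imposed. It is needed only almost surely and only for the given $n$.

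**Assumption A** For $\ell=1,2$ and all $t\in(0,1]$ we have $N(t,\mathcal F,\rho_\ell)\le D_\ell t^{-V_\ell}$, with constants $D_\ell,V_\ell>0$.

**Assumption B** For $\ell=1,2$ and all $t\in(0,1]$ we have $\ln N(t,\mathcal F,\rho_\ell)\le D_\ell t^{-V_\ell}$, with constants $D_\ell>0$ and $V_\ell\in(0,1)$.

For a function $u$ of one variable and a symmetric kernel $g$ we use the notation
$$Pu=\mathbb Eu(Z_1),\qquad P_ku=\frac1k\sum_{i\le k}u(Z_i),$$
$$P^2g=\mathbb Eg(Z_1,Z_2),\qquad U_kg=\frac1{k(k-1)}\sum_{i\ne j\le k}g(Z_i,Z_j).$$
The $L^q$-norm of a random variable is denoted by $\|\cdot\|_q$.

### 2.1 On the Modulus of Convexity

The modulus of convexity of $\psi$ on $[-A_1,A_1]$ is
$$\delta(t)=\inf\left\{\frac{\psi(x)+\psi(y)}2-\psi\Big(\frac{x+y}2\Big):\ x,y\in[-A_1,A_1],\ |x-y|\ge t\right\}.$$
From now on we assume that $\delta(t)\ge Ct^p$ for some $C>0$ and $p\le2$. With $c=C(2A_1)^{p-2}$ this gives
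$$\psi(x)+\psi(y)-2\psi\Big(\frac{x+y}2\Big)\ge2c(x-y)^2,\qquad x,y\in[-A_1,A_1].\tag{1}$$
Let $L$ be the Lipschitz constant of $\psi$ on this interval. Taking $x=-y=A_1$ in (1) shows that $L\ge4cA_1$. Define
$$g_f=\frac c{8L^2}(\psi_f-\psi_{f^*}),\qquad h_f=g_f+g_f^2.$$
Then, pointwise and each from what precedes it,
$$|g_f-g_{f'}|\le\frac{|f-f'|}{32A_1},\qquad |g_f|\le\frac1{16},\qquad |h_f-h_{f'}|\le\frac{|f-f'|}{16A_1}.\tag{2}$$
The quantity we shall estimate is
$$\Gamma_k=\sup_{f\in\mathcal F}\big[P^2(g_f-3g_f^2)-U_kh_f\big].$$
It is nonnegative, since the bracket vanishes at $f^*$.

**Lemma 1** *We have $Q(f_n)-Q(f^*)\le\frac{16L^2}c\,\Gamma_n$.*

**Proof** For $f\in\mathcal F$ let $\bar f=(f+f^*)/2\in\mathcal F$. Apply (1) to the values of $\operatorname{sign}(y_1-y_2)f$ and $\operatorname{sign}(y_1-y_2)f^*$, and use $|x-y|\ge|\psi(x)-\psi(y)|/L$. This gives the pointwise inequality
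$$16g_f^2\le g_f-2g_{\bar f}.$$
We integrate it in two ways. Since $P^2g_{\bar f}\ge0$, we get $16P^2g_f^2\le P^2g_f$. For $f=f_n$ we have $U_ng_{\bar f}\ge U_ng_f$, so $16U_ng_f^2\le-U_ng_f$, and hence $U_nh_{f_n}\le0$. Therefore
$$\Gamma_n\ge P^2(g_{f_n}-3g_{f_n}^2)\ge\tfrac12P^2g_{f_n}=\frac c{16L^2}\,[Q(f_n)-Q(f^*)].\qquad\blacksquare$$

### 2.2 Empirical and Degenerate Terms

Let $n\ge4$ and $m=\lfloor n/2\rfloor$. The variables $Z_i'=Z_{m+i}$, $i\le m$, will serve as an independent copy of $Z_1,\dots,Z_m$. Put $u_f(z)=\mathbb Eg_f(Z,z)$ and, for distinct $i,j\le m$,
$$a_i(f)=u_f(Z_i')-u_f(Z_i),$$
$$b_{ij}(f)=h_f(Z_i,Z_j)-h_f(Z_i',Z_j)-h_f(Z_i,Z_j')+h_f(Z_i',Z_j').$$
Let $\varepsilon_1,\dots,\varepsilon_m$ be independent uniform signs, independent of the sample, and define
$$S_f=\frac1{\sqrt m}\sum_i\varepsilon_ia_i(f),\qquad T_f=\frac1{m-1}\sum_{i\ne j}\varepsilon_i\varepsilon_jb_{ij}(f).$$
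For a polynomial $S$ in the signs we write $\sigma(S)=(\mathbb E_\varepsilon S^2)^{1/2}$, the sample being held fixed.

**Lemma 2** *For every $q\ge1$*
$$\|\Gamma_n\|_q\le\left\|\sup_{f\in\mathcal F}\left[\frac{2S_f}{\sqrt m}-\sigma(S_f)^2-\frac{T_f}m\right]\right\|_q.\tag{3}$$
*Moreover, for all $f,f'\in\mathcal F$*
$$\sigma(S_f-S_{f'})\le\rho_1(f,f'),\qquad\sigma(T_f-T_{f'})\le\rho_2(f,f').\tag{4}$$

**Proof** The statistic $U_n$ is the average of the statistics $U_m$ computed on all subsamples of size $m$. So $\Gamma_n$ is at most an average of variables distributed as $\Gamma_m$, and $\|\Gamma_n\|_q\le\|\Gamma_m\|_q$.

Fix $f$ and drop it from the notation. Put $v(z)=\mathbb Eg^2(Z,z)$, so that $v\ge u^2$. If $\mathbb E'$ denotes expectation over $Z_1',\dots,Z_m'$, then
$$\mathbb E'b_{ij}=h(Z_i,Z_j)-(u+v)(Z_i)-(u+v)(Z_j)+P(u+v).$$
Averaging over $i\ne j$ and using $P^2(g-3g^2)=P(u-3v)$, we obtain Hoeffding's decomposition in the form
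$$P^2(g-3g^2)-U_mh=2(P-P_m)u-2(P+P_m)v-\frac1{m(m-1)}\sum_{i\ne j}\mathbb E'b_{ij}.\tag{5}$$
Now $\mathbb E'a_i=Pu-u(Z_i)$ and $\mathbb E'a_i^2\le2Pv+2v(Z_i)$. Hence (5) gives
$$\Gamma_m\le\mathbb E'\sup_{f\in\mathcal F}\left[\frac2m\sum_ia_i(f)-\frac1m\sum_ia_i(f)^2-\frac1{m(m-1)}\sum_{i\ne j}b_{ij}(f)\right].$$
Exchange $Z_i$ and $Z_i'$ whenever $\varepsilon_i=-1$. This preserves the distribution of the sample. For all $f$ simultaneously, it turns $a_i$ into $\varepsilon_ia_i$ and $b_{ij}$ into $\varepsilon_i\varepsilon_jb_{ij}$. Since $\sigma(S_f)^2=\frac1m\sum_ia_i(f)^2$, the last supremum has the same distribution as the one in (3). Jensen's inequality now proves (3).

For (4) we use the orthonormality of the $\varepsilon_i$, and of the $\varepsilon_i\varepsilon_j$ with $i<j$, followed by the Cauchy–Schwarz inequality and (2):
$$\sigma(S_f-S_{f'})^2=\frac1m\sum_i[a_i(f)-a_i(f')]^2\le\frac{2n}mP_n(u_f-u_{f'})^2\le\frac5{32^2}\,\rho_1(f,f')^2,$$
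$$\sigma(T_f-T_{f'})^2=\frac2{(m-1)^2}\sum_{i\ne j}[b_{ij}(f)-b_{ij}(f')]^2\le\frac{8n(n-1)}{(m-1)^2}U_n(h_f-h_{f'})^2\le\frac{160}{16^2}\,\rho_2(f,f')^2.$$
In the second line, each ordered pair of observations occurs at most once among the terms of the $b_{ij}$. The numerical constants follow from $n\le2m+1$ and $m\ge2$. ∎

### 2.3 Polynomials in Random Signs

In this subsection the signs are the only source of randomness. We first recall Bonami's inequality for even moments, with its standard proof.

**Lemma 3** (Bonami, 1970) *Let $S=\sum_{|I|\le\ell}s_I\prod_{i\in I}\varepsilon_i$. Then $\|S\|_r\le r^{\ell/2}\sigma(S)$ for every even integer $r\ge2$.*

**Proof** Write $r=2k$ and $S=S'+\varepsilon_mS''$, where $S'$ and $S''$ do not involve $\varepsilon_m$. We have $\binom{2k}{2j}\big/\binom kj=\prod_{i=1}^j\frac{2k-2i+1}{2i-1}\le r^j$. So, by Hölder's inequality,
$$\mathbb ES^r=\sum_{j=0}^k\binom{2k}{2j}\mathbb E\big[(S')^{2k-2j}(S'')^{2j}\big]\le\big(\|S'\|_r^2+r\|S''\|_r^2\big)^k.$$
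Induction on $m$ yields $\|S\|_r^2\le\sum_Ir^{|I|}s_I^2\le r^\ell\sigma(S)^2$. ∎

The next lemma handles both polynomials in (3).

**Lemma 4** *Let $R_f$, $f\in\mathcal F$, be polynomials in the signs of degree at most $\ell\in\{1,2\}$, with $\sigma(R_f-R_{f'})\le\rho(f,f')$. Suppose that $\ln N(s,\mathcal F,\rho)\le H(s)$ on $(0,1]$, where $H$ is non-increasing. Then for $t\in(0,1]$ and $q\ge1$*
$$\left\|\sup_{f\in\mathcal F}\frac{|R_f|}{\sigma(R_f)+t}\right\|_q\le90\left(q^{\ell/2}+\int_0^1H(ts)^{\ell/2}\,ds\right).$$

**Proof** Let $t_k=2^{-k}t$, and let $\pi_kf$ be a point nearest to $f$ in a smallest $t_k$-net. Put $\Delta_0(f)=R_{\pi_0f}$ and $\Delta_k(f)=R_{\pi_kf}-R_{\pi_{k-1}f}$ for $k\ge1$. Then $R_f=\sum_{k\ge0}\Delta_k(f)$ in $L^2$, and hence at each of the finitely many sign vectors. For every $k\ge0$
$$\sigma(\Delta_k(f))\le3\cdot2^{-k}[\sigma(R_f)+t].$$
So the supremum in the lemma is at most $3\sum_k2^{-k}M_k$, where $M_k=\max_f|\Delta_k(f)|/\sigma(\Delta_k(f))$ and $0/0=0$.

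This maximum runs over at most $e^{2H(t_k)}$ polynomials. Let $r$ be the smallest even integer with $r\ge q+H(t_k)$, so that $r\le2[q+H(t_k)]$. Bounding $M_k^r$ by a sum and using Lemma 3, we get
$$\|M_k\|_q\le\|M_k\|_r\le e^{2H(t_k)/r}\,r^{\ell/2}\le2e^2\big[q^{\ell/2}+H(t_k)^{\ell/2}\big].$$
By monotonicity, $\sum_k2^{-k}H(t_k)^{\ell/2}\le2\int_0^1H(ts)^{\ell/2}ds$. Minkowski's inequality and $12e^2<90$ finish the proof. ∎

### 2.4 Main Result and an Example

**Theorem 5** (Rejchel, 2012, Theorem 8) *Let $\mathcal F$ be a convex family of antisymmetric rules bounded by $A_1$. Suppose that the modulus of convexity of $\psi$ on $[-A_1,A_1]$ satisfies $\delta(t)\ge Ct^p$ with $C>0$ and $p\le2$. Put $V=\max(V_1,V_2)$ and let $\alpha\in(0,1)$. Under Assumption A*
$$\mathbb P\left(Q(f_n)-Q(f^*)\le C_1V\,\frac{\ln n+\ln(C_2/\alpha)}n\right)\ge1-\alpha.$$
*Under Assumption B, with $\beta=\frac2{2+V_1}$,*
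$$\mathbb P\left(Q(f_n)-Q(f^*)\le C_3\max\Big(\frac{\ln n}n,\frac1{n^\beta}\Big)+\frac{C_4}{1-V}\,\frac{\ln(C_5/\alpha)}n\right)\ge1-\alpha.$$
*The constants $C_1,\dots,C_5$ depend only on $L^2/c$, $D_1$ and $D_2$.*

**Remark 6** *The proof gives the slightly sharper bounds (7) and (8), in which $\ln(1/\alpha)$ is not multiplied by any function of $V_1,V_2$. Ties $Y_1=Y_2$ may have positive probability.*

**Proof** Let $H_\ell(s)$ be the bound on $\ln N(s,\mathcal F,\rho_\ell)$ provided by the assumption in force. Fix $t\in(0,1]$ and put
$$J_1=\int_0^1\sqrt{H_1(ts)}\,ds,\qquad J_2=\int_0^1H_2(s)\,ds,\qquad q=\ln(e/\alpha).$$
We claim that, for an absolute constant $K$ and with probability at least $1-\alpha$,
$$Q(f_n)-Q(f^*)\le B\left(t^2+\frac{J_1^2+J_2+q}n\right),\qquad B=\frac{KL^2}c.\tag{6}$$
For $n\le3$ this is trivial, since the excess risk never exceeds $2LA_1\le L^2/(2c)$. For $n\ge4$ let
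$$W_1=\sup_f\frac{|S_f|}{\sigma(S_f)+t},\qquad W_2=\sup_f\frac{|T_f|}{\sigma(T_f)+1}.$$
Since $T_{f^*}=0$, (4) gives $\sigma(T_f)\le2$, and so $|T_f|\le3W_2$. Now use $2w(\sigma+t)-\sigma^2\le t^2+2w^2$ with $w=W_1/\sqrt m$ and $\sigma=\sigma(S_f)$. For every $f$ we get
$$\frac{2S_f}{\sqrt m}-\sigma(S_f)^2-\frac{T_f}m\le t^2+\frac{2W_1^2+3W_2}m.$$
By (4), Lemma 4 applies conditionally on the sample. Its bounds are not random, so
$$\|W_1\|_{2q}\le90\big(\sqrt{2q}+J_1\big),\qquad\|W_2\|_q\le90(q+J_2).$$
As $m\ge n/3$, (3) yields $\|\Gamma_n\|_q\le t^2+K'(J_1^2+J_2+q)/n$ with $K'$ absolute. Markov's inequality gives $\mathbb P(\Gamma_n>e\|\Gamma_n\|_q)\le e^{-q}\le\alpha$, and (6) follows from Lemma 1. It remains to choose $t$.

*Assumption A.* Here $H_\ell(s)=\ln D_\ell+V_\ell\ln(1/s)$, and necessarily $D_\ell\ge1$. Take $t=n^{-1/2}$. Then $J_2=\ln D_2+V_2$, and Jensen's inequality gives $J_1^2\le\ln D_1+V_1+\frac12V_1\ln n$. So (6) implies
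$$Q(f_n)-Q(f^*)\le\frac Bn\left[\frac{V_1}2\ln n+V_1+V_2+\ln\frac{e^2D_1D_2}\alpha\right].\tag{7}$$
For $V\ge1$ the assertion follows with $C_1=B$ and $C_2=e^4D_1D_2$.

For $V<1$ the excess risk is zero. Indeed, suppose that $\eta=\rho_1(f,f^*)>0$. The segment from $f^*$ to $f$ contains $k+1$ points at mutual distances at least $\eta/k$. Thus $k+1\le D_1(3k/\eta)^{V_1}$ for every $k$, which is impossible. Hence $\mathbb E(f-f^*)^2(X_1,X_2)=A_1^2\,\mathbb E\rho_1(f,f^*)^2=0$ for each $f\in\mathcal F$, and $Q$ is constant on $\mathcal F$.

*Assumption B.* Here $H_\ell(s)=D_\ell s^{-V_\ell}$, so $J_1^2\le4D_1t^{-V_1}$ and $J_2=D_2/(1-V_2)$. Take $t=n^{-1/(2+V_1)}$, for which $t^2=t^{-V_1}/n=n^{-\beta}$. Then (6) implies
$$Q(f_n)-Q(f^*)\le B\left[\frac{1+4D_1}{n^\beta}+\frac{D_2}{(1-V_2)n}+\frac{\ln(e/\alpha)}n\right].\tag{8}$$
The assertion follows with $C_3=B(1+4D_1)$, $C_4=B(1+D_2)$ and $C_5=e$. ∎

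**Example 1** *Let $\mathcal F$ be a convex family of linear rules $\theta^T(x_1-x_2)$ bounded by $A_1$, and let $\psi(x)=e^{-x}$. Then $L=e^{A_1}$, and we may take $c=e^{-A_1}/8$. For each $\rho_\ell$ the family lies in the unit ball of a space of dimension at most $d$. Comparing volumes gives Assumption A with $D_\ell=3^d$ and $V_\ell=d$. By (7), with probability at least $1-\alpha$ the excess risk is at most an absolute constant times*
$$e^{3A_1}\,\frac{d\ln n+\ln(1/\alpha)}n.$$

## References

M. A. Arcones and E. Giné. U-processes indexed by Vapnik–Červonenkis classes of functions with applications to asymptotics and bootstrap of U-statistics with estimated parameters. *Stochastic Process. Appl.*, 52:17–38, 1994.

P. L. Bartlett, O. Bousquet, and S. Mendelson. Local Rademacher complexities. *Ann. Statist.*, 33:1497–1537, 2005.

P. L. Bartlett, M. I. Jordan, and J. D. McAuliffe. Convexity, classification, and risk bounds. *J. Amer. Statist. Assoc.*, 101:138–156, 2006.

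A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier*, 20:335–402, 1970.

S. Clémençon, G. Lugosi, and N. Vayatis. Ranking and empirical minimization of U-statistics. *Ann. Statist.*, 36:844–874, 2008.

V. H. de la Peña and E. Giné. *Decoupling: From Dependence to Independence*. Springer, New York, 1999.

S. Dirksen. Tail bounds via generic chaining. *Electron. J. Probab.*, 20, 2015. arXiv:1309.3522.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

V. Kanade, P. Rebeschini, and T. Vaškevičius. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461, 2022.

G. Lei and L. Shi. Pairwise ranking with Gaussian kernels. arXiv:2304.03185, 2023.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. In *Proceedings of COLT*, 2015. arXiv:1502.06134.

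S. Minsker and S. Yao. Deviation inequalities for U-processes of growing order, with applications to half-space depth. arXiv:2608.12056, 2026.

D. Nolan and D. Pollard. U-processes: rates of convergence. *Ann. Statist.*, 15:780–799, 1987.

N. Puchkin and N. Zhivotovskiy. Exploring local norms in exp-concave statistical learning. arXiv:2302.10726, 2023.

W. Rejchel. On ranking and generalization bounds. *J. Machine Learning Research*, 13:1373–1392, 2012.

R. P. Sherman. Maximal inequalities for degenerate U-processes with applications to optimization estimators. *Ann. Statist.*, 22:439–459, 1994.

S. Vijaykumar. Localization, convexity, and star aggregation. arXiv:2105.08866, 2021.

J. Zhou, S. Huang, H. Feng, P. Wang, and D.-X. Zhou. Fine-grained analysis of non-parametric estimation for pairwise learning. arXiv:2305.19640, 2023.
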